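\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\oy}{\overline{y}}
\newcommand{\hN}{\widehat{N}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\inte}{int}

\title{Coderivative criteria at infinity with arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kim, Ph\d{a}m, Tung and Tuyen characterized well-posedness at infinity of set-valued mappings between Euclidean spaces by a coderivative condition. Here well-posedness is measured with an arbitrary weight on a Banach space. All spaces and weights for which the criterion is valid are determined, and the best constant in the estimate of the modulus is found for every weight. The admissible weights and the best constant in Mordukhovich's criterion at infinity are also determined. For semialgebraic mappings, it is shown that solutions can be followed without changing their norm, and that the modulus at infinity for the linear weight is a locally integrable function of the value, with a bound of optimal order.
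\end{abstract}

\maketitle

\section{Introduction}

Coderivatives turn the stability of the solutions of an inclusion $y\in F(x)$ into a condition on normal vectors to the graph of $F$. Around a point of the graph, they characterize linear openness, metric regularity and Lipschitz-like behavior, and they give the exact moduli; see \cite{Mordukhovich1993,Mordukhovich2006,RW}.

Kim, Ph\d{a}m, Tung and Tuyen \cite{KPTT} carried this theory to infinity. For a closed-graph mapping $F\colon\R^n\rightrightarrows\R^m$, they proved \cite[Theorem~4.1]{KPTT} that the coderivative $D^*F(\infty,\oy)$ has trivial kernel if and only if, for some $\ell>0$,
\begin{equation}\label{E1}
\dist(x,F^{-1}(y))\le\ell\dist(y,F(x))
\end{equation}
whenever $\|x\|$ is large, $y$ is near $\oy$ and the right-hand side is small. They also obtained a version at infinity of Mordukhovich's criterion \cite[Theorem~4.5]{KPTT}. Later, Nguyen and Ph\d{a}m \cite[Proposition~3.4]{NP} identified the best $\ell$, again in finite dimensions. Directional and convex variants of the underlying constructions are studied in \cite{KTN,BN}.

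The estimate \eqref{E1} does not allow the sensitivity of a solution to grow with its size. This is restrictive: for the polynomial $x_1x_3(2-x_1x_2)$ it fails at \emph{every} value $\oy$ (Example~\ref{ExQuartic}). Our purpose is to find the exact range of the coderivative criterion for the estimates
\begin{equation}\label{E2}
\dist(x,F^{-1}(y))\le\ell\,w(x)\dist(y,F(x)),
\end{equation}
where the weight $w$ need not be radial, monotone or Lipschitz.

Weights have a long history in related questions. The weight $1+\|x\|$ occurs in Robinson's estimate for convex graphs \cite{Robinson} and in Malgrange's condition \cite{Rabier,KOS}. Combining Ekeland's principle with a complete weighted metric, or with Hadamard's integral condition, is a known device \cite{Zhong,GJ}. Ioffe's nonlocal criteria \cite{IoffeSurvey} give regularity with respect to such a metric, and they readily yield the case $w\equiv1$ in Asplund spaces. In \eqref{E2}, however, distances are measured in the norm and the weight is frozen at $x$. It turns out that completeness is then not sufficient, and that the classical formula for the modulus can fail even when the criterion holds.

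\subsection*{Contributions.}
Let $F\colon X\rightrightarrows Y$ be a closed-graph mapping between Banach spaces. In the next sections we define the modulus $\reg_w$ of \eqref{E2}, a constant $\kappa_w$ computed from the regular coderivatives of $F$, and a number $c(w)\in[1,\infty]$ depending only on the weight. We prove the following.

\begin{enumerate}[{\rm $\bullet$}]
\item The condition $\kappa_w<\infty$ characterizes \eqref{E2}, weighted linear openness and the weighted inverse Lipschitz-like property for all $F$ if and only if
\begin{enumerate}[{\rm (i)}]
\item $X$ and $Y$ are Asplund spaces,
\item the length metric $\|dx\|/w(x)$ is complete, and
\item $c(w)<\infty$.
\end{enumerate}
In this case $\kappa_w\le\reg_w\le c(w)\kappa_w$, and the factor $c(w)$ is optimal for each weight. If (ii) is dropped, a characterization is restored by one solvability condition (Theorems~\ref{ThmMain} and~\ref{ThmRange}). The factor is $1$ for Lipschitz weights, so $w\equiv1$ gives the well-posedness results of \cite{KPTT,NP}. It is $1/\log2$ for $w(x)=(2+\|x\|)\log(2+\|x\|)$.

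\item In Asplund spaces, the weighted Mordukhovich criterion at infinity holds for all $F$ exactly when a second number $c^*(w)$ is finite, and $c^*(w)$ is the optimal factor (Theorem~\ref{ThmMord}).

\item For semialgebraic $F$, the hypothesis of \cite[Theorem~4.1]{KPTT} has a stronger conclusion: the nearby solution can be taken to have the same norm as $x$ (Theorem~\ref{ThmSphere}).

\item If $n\ge2$ and the graph of $F\colon\R^n\rightrightarrows\R^m$ is described by $s$ polynomials of degree at most $d$, then the integral over a unit cube of the modulus at infinity for the weight $1+\|x\|$ is at most $12mn^{5/2}(16sd)^{n-1}$. The order $(sd)^{n-1}$ is optimal (Theorem~\ref{ThmInt}).
\end{enumerate}

Section~\ref{S2} collects the tools we need. Weights and weighted coderivatives are introduced in Section~\ref{S3}. The criteria and their optimality are proved in Section~\ref{S4}, and Section~\ref{S5} treats semialgebraic mappings.

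\section{Preliminaries}\label{S2}

\subsection{Notation and definitions}
Throughout, $X$ and $Y$ are nonzero real Banach spaces. The closed ball with center $x$ and radius $r$ is $\B_r(x)$; we put $\B_r:=\B_r(0)$ and $\B:=\B_1$. The notation $x\to\infty$ means $\|x\|\to\infty$. We use $\inf\emptyset=\infty$ and, for nonnegative quantities, $\sup\emptyset=0$. We fix $e\in Y$ and $e^*\in Y^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$.

As in \cite{KPTT}, the \emph{Jelonek set} $J(F)$ of $F\colon X\rightrightarrows Y$ consists of the points $\oy$ for which some sequence in $\gph F$ tends to $(\infty,\oy)$. For a positively homogeneous mapping $H$ we let $\ker H:=H^{-1}(0)$ and $\|H\|:=\sup\{\|u\|\mid u\in H(v),\ \|v\|\le1\}$.

\subsection{Normal cones and coderivatives}
The \emph{regular normal cone} $\hN_\Omega(p)$ to a set $\Omega$ at $p\in\Omega$ consists of the continuous linear functionals $\xi$ with $\langle\xi,q-p\rangle\le o(\|q-p\|)$ as $q\to p$ in $\Omega$. The regular (Fr\'echet) subdifferential is denoted by $\widehat\partial$. For $(x,y)\in\gph F$ let
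\[
\nu_F(x,y):=\inf\{\ell>0\mid\|v\|\le\ell\|u\|\ \text{ for all }(u,v)\in\hN_{\gph F}(x,y)\}.
\]
In terms of the regular coderivative, $\nu_F(x,y)=\|\widehat D^*F(x,y)^{-1}\|$ and $\nu_{F^{-1}}(y,x)=\|\widehat D^*F(x,y)\|$.

\subsection{Known facts}

\begin{lemma}\label{LemLocal}
Let $(x,y)\in\gph F$. If $\dist(x,F^{-1}(y'))\le(\ell+o(1))\|y'-y\|$ as $y'\to y$, then $\nu_F(x,y)\le\ell$.
\end{lemma}

\begin{proof}
Let $(u,v)\in\hN_{\gph F}(x,y)$ and let $h\in Y$ be a unit vector. As $t\searrow0$, choose $x_t\in F^{-1}(y+th)$ with $\|x_t-x\|\le\ell t+o(t)$. Then $\langle u,x_t-x\rangle+t\langle v,h\rangle\le o(t)$, so $\langle v,h\rangle\le\ell\|u\|$.
\end{proof}

\begin{lemma}[Ekeland's principle \cite{Ekeland}]\label{LemEk}
Let $(E,D)$ be a complete metric space, $f\colon E\to[0,\infty)$ be continuous and $p_0\in E$. Then some $\hat p\in E$ satisfies $f(\hat p)+D(\hat p,p_0)\le f(p_0)$ and minimizes $f+D(\cdot,\hat p)$ on $E$.
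\end{lemma}

\begin{lemma}[fuzzy sum rule; see {\cite[Theorem~2.33]{Mordukhovich2006}}]\label{LemFuzzy}
Let $G$ be a closed subset of an Asplund space, and let $f,g$ be Lipschitz around $p\in G$. If $p$ is a local minimizer of $f+g$ on $G$, then there are $p_k^1,p_k^2,p_k^3\to p$ with $p_k^3\in G$ and
\[
\dist\big(0,\widehat\partial f(p_k^1)+\widehat\partial g(p_k^2)+\hN_G(p_k^3)\big)\to0.
\]
\end{lemma}

\begin{lemma}[see {\cite[Theorem~I.5.3]{DGZ}}]\label{LemRough}
A Banach space that is not Asplund has an equivalent norm which is nowhere Fr\'echet differentiable.
\end{lemma}

We also recall that the product of two Asplund spaces is Asplund.

\section{Weights and coderivatives at infinity}\label{S3}

\subsection{Weights}

\begin{definition}
A \emph{weight} on $X$ is a continuous function $w\colon X\to(0,\infty)$ which is bounded above on bounded sets. The \emph{$w$-length} of a polygonal path $\gamma$ is $\int\|\gamma'\|/w(\gamma)$, and $d_w(x,x')$ is the infimum of the $w$-lengths of the polygonal paths from $x$ to $x'$. The weight is \emph{complete} if $(X,d_w)$ is complete.
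\end{definition}

In finite dimensions every positive continuous function is a weight.

\begin{lemma}\label{LemW}
Let $w$ be a weight and put $\beta(R):=1/\sup_{\B_{R+1}}w$.
\begin{enumerate}[{\rm (i)}]
\item If $\|x\|\le R$, then $d_w(x,x')\ge\beta(R)\min\{1,\|x-x'\|\}$ for all $x'$.
\item The metric $d_w$ induces the norm topology, and $d_w(x',x'')/\|x'-x''\|\to1/w(x)$ as $x',x''\to x$ with $x'\ne x''$.
\item Closed norm-bounded sets are $d_w$-complete.
\item If $x_k\to\infty$ and $r_k\to0$, then $\inf\{\|x\|\mid d_w(x,x_k)\le r_k\}\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the initial part of length $\min\{1,\|x-x'\|\}$ of a path from $x$ to $x'$ lies in $\B_{R+1}$. For the limit in (ii), estimate $d_w(x',x'')$ from above along the segment, and from below along the initial part of length $\|x'-x''\|$ of an arbitrary path; on both, $w=w(x)+o(1)$. The other assertions follow from these two.
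\end{proof}

The next two numbers compare $d_w$ with the norm divided by the frozen weight.

\begin{definition}
For a weight $w$ we let
\begin{align*}
c(w)&:=\inf_{R,\epsilon>0}\sup\Big\{\frac{\min\{\|x-x'\|,\|x\|\}}{w(x)\,d_w(x,x')}\ \Big|\ \|x\|>R,\ 0<d_w(x,x')<\epsilon\Big\},\\
c^*(w)&:=\inf_{R,\epsilon>0}\sup\Big\{\frac{w(x)\,d_w(x,x')}{\|x-x'\|}\ \Big|\ \|x\|>R,\ 0<\|x-x'\|<\epsilon w(x)\Big\}.
\end{align*}
\end{definition}

Both numbers belong to $[1,\infty]$ by Lemma~\ref{LemW}(ii).

\begin{proposition}\label{PropW}
{\rm (i)} If $w$ is Lipschitz, then $d_w$-bounded sets are norm-bounded, $w$ is complete, and $c(w)=c^*(w)=1$.

{\rm (ii)} Let $w(x)=\omega(\|x\|)$ with $\omega$ nondecreasing, and put $I(t,\rho):=\int_t^{t+\rho}d\tau/\omega(\tau)$. Then $w$ is complete if and only if $\int_0^\infty d\tau/\omega(\tau)=\infty$, and
\[
c(w)=\inf_{R,\epsilon>0}\sup\Big\{\frac{\rho}{\omega(t)I(t,\rho)}\ \Big|\ t>R,\ 0<\rho\le t,\ I(t,\rho)<\epsilon\Big\}.
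\]
\end{proposition}

\begin{proof}
(i) Let $K$ be a Lipschitz constant of $w$. A path $\gamma$ starting at $x$ and parametrized by $w$-length has $\|\gamma'\|=w(\gamma)$, so $w(\gamma(t))\le w(x)\exp(Kt)$ by Gronwall's lemma. Hence
\[
\|x-x'\|\le w(x)\,d_w(x,x')\exp\big(Kd_w(x,x')\big).
\]
This gives the first assertion, completeness (by Lemma~\ref{LemW}(iii)) and $c(w)=1$. Integration along the segment gives $d_w(x,x')\le\|x-x'\|/(w(x)-K\|x-x'\|)$ when the denominator is positive, so $c^*(w)=1$.

(ii) Let $t=\|x\|$. After running a length $\tau$ from $x$, a path is in $\B_{t+\tau}$. Thus $d_w(x,x')\ge I(t,\rho)$ whenever $\|x-x'\|\ge\rho$, with equality if $x'$ is obtained by moving $x$ radially outward by $\rho$. This proves the formula and shows that $d_w(0,x)=I(0,\|x\|)$. If the integral diverges, Cauchy sequences are therefore norm-bounded, and so they converge. If it converges, $(kx)_{k\ge1}$ is a divergent Cauchy sequence for $x\ne0$.
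\end{proof}

\begin{example}\label{ExW}
(i) For $\alpha\le1$, the weight $w_\alpha(x):=(1+\|x\|)^\alpha$ is Lipschitz.

(ii) The quotient in Proposition~\ref{PropW}(ii) is nondecreasing in $\rho$. If $\omega(t)/t\to\infty$, then $I(t,t)\to0$, and so
\[
c(w)=\limsup_{t\to\infty}\Big(\int_1^2\frac{\omega(t)}{\omega(t\tau)}\,d\tau\Big)^{-1}.
\]
For $\omega(t)=(2+t)\log(2+t)$ we get a complete weight with $c(w)=1/\log2$. For $\alpha>1$, the weight $w_\alpha$ is not complete and $c(w_\alpha)=(\alpha-1)/(1-2^{1-\alpha})$.

(iii) Let $\omega\ge1$ be nondecreasing, with $\omega(t_k+1/k)\ge k\omega(t_k)$ for some $t_k\to\infty$. Then $I(t_k,1)\le2/(k\omega(t_k))$, so $c(w)=\infty$. If the $t_k$ are sparse enough, such a weight can grow arbitrarily slowly, and in particular can be complete.
\end{example}

\subsection{Weighted coderivatives at infinity}
Let $F\colon X\rightrightarrows Y$ have closed graph, let $\oy\in J(F)$, and let $w$ be a weight on $X$.

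\begin{definition}
With upper limits taken as $(x,y)\to(\infty,\oy)$ in $\gph F$, put
\[
\kappa_w(F,\oy):=\limsup\frac{\nu_F(x,y)}{w(x)},\qquad
\lambda_w(F,\oy):=\limsup w(x)\,\nu_{F^{-1}}(y,x).
\]
The \emph{weighted coderivative} $D_w^*F(\infty,\oy)\colon Y^*\rightrightarrows X^*$ is defined as follows: $u\in D_w^*F(\infty,\oy)(v)$ if there are $(x_k,y_k)\to(\infty,\oy)$ in $\gph F$ and $(u_k,-v_k)\in\hN_{\gph F}(x_k,y_k)$ such that $(w(x_k)u_k,v_k)\to(u,v)$ in norm.
\end{definition}

For $w\equiv1$ and Euclidean spaces this is the coderivative of \cite{KPTT}. We write $\kappa_w$ and $\lambda_w$ when $F$ and $\oy$ are understood.

\begin{proposition}\label{PropD}
Let $H:=D_w^*F(\infty,\oy)$.
\begin{enumerate}[{\rm (i)}]
\item If $\dim Y<\infty$, then $\kappa_w<\infty$ if and only if $\ker H=\{0\}$.
\item If $\dim X<\infty$, then $\lambda_w<\infty$ if and only if $H(0)=\{0\}$.
\item If both dimensions are finite, then $\kappa_w=\|H^{-1}\|$ and $\lambda_w=\|H\|$.
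\end{enumerate}
\end{proposition}

\begin{proof}
If $\kappa_w<\ell$, a passage to the limit gives $\|v\|\le\ell\|u\|$ whenever $u\in H(v)$. If $\kappa_w>0$, there are positive numbers $\ell_k\to\kappa_w$ and normals as in the definition with $1=\|v_k\|>\ell_kw(x_k)\|u_k\|$. When $\kappa_w=\infty$, each cluster point of $v_k$ is a unit vector in $\ker H$. When both dimensions are finite, a cluster point of $(w(x_k)u_k,v_k)$ gives $\|H^{-1}\|\ge\kappa_w$. The statements about $\lambda_w$ follow by exchanging the roles of $w(x_k)u_k$ and $v_k$.
\end{proof}

\section{Weighted well-posedness and Mordukhovich's criterion at infinity}\label{S4}

We begin with the criterion for a single mapping. Theorem~\ref{ThmRange} will show that none of its assumptions can be weakened.

\begin{theorem}\label{ThmMain}
Let $X,Y$ be Asplund spaces and $w$ be a weight on $X$ with $c(w)<\infty$. For a closed-graph mapping $F\colon X\rightrightarrows Y$ and $\oy\in J(F)$, the following conditions are equivalent, where $V$ denotes a neighborhood of $\oy$:
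\begin{enumerate}[{\rm (i)}]
\item {\rm (coderivative nonsingularity and bounded solvability):} $\kappa_w(F,\oy)<\infty$ and
\begin{equation}\label{ES}
\oy\in\inte F(\B_\rho)\quad\text{for some }\rho>0.
\end{equation}
\item {\rm (weighted linear openness):} For some $R,\mu,\epsilon>0$ and some $V$,
\[
(F(x)+\mu r\B)\cap V\subset F(x+rw(x)\B)\quad\text{if }\|x\|>R,\ 0<r<\epsilon.
\]
\item {\rm (weighted metric regularity):} For some $R,\ell,\gamma>0$ and some $V$, the estimate \eqref{E2} holds if $\|x\|>R$, $y\in V$ and $\dist(y,F(x))<\gamma$.
\item {\rm (weighted inverse Lipschitz-like property):} For some $R,\ell>0$ and some $V$,
\[
\dist(x,F^{-1}(y))\le\ell\,w(x)\|y-y'\|\quad\text{if }y,y'\in V,\ x\in F^{-1}(y')\setminus\B_R.
\]
\end{enumerate}
The infima of the admissible numbers $1/\mu$ in {\rm (ii)} and $\ell$ in {\rm (iii)} and {\rm (iv)} have a common value $\reg_w(F,\oy)$. When the conditions hold,
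\begin{equation}\label{EMain}
\kappa_w(F,\oy)\le\reg_w(F,\oy)\le c(w)\,\kappa_w(F,\oy).
\end{equation}
If $w$ is complete, then \eqref{ES} follows from $\kappa_w(F,\oy)<\infty$.
\end{theorem}

The proof uses the following form of the nonlocal regularity criterion (cf.\ \cite{IoffeSurvey}).

\begin{lemma}\label{LemKey}
Let $a$ and $b$ be weights on Asplund spaces $X$ and $Y$, let $G\subset X\times Y$ be closed, and let $(x_0,y_0)\in G$ and $y\in Y$. Put $r:=d_b(y_0,y)$, and let $r'>r$ and $\ell>\ell'>0$. Assume that
\[
E:=\{(x,z)\in G\mid d_a(x,x_0)\le\ell r',\ d_b(z,y)\le r'\}
\]
is complete for $d_a+d_b$, and that $b(z)\|v\|\le\ell'a(x)\|u\|$ for all $(x,z)\in E$ and $(u,v)\in\hN_G(x,z)$. Then there is $x$ with $(x,y)\in G$ and $d_a(x,x_0)\le\ell r$.
\end{lemma}

\begin{proof}
Choose $\theta>0$ with $\ell'<(1-\theta)\ell$. Apply Lemma~\ref{LemEk} to $f(x,z):=d_b(z,y)$, the metric $D:=d_a/\ell+\theta d_b$ on $E$, and $p_0:=(x_0,y_0)$. The resulting point $\hat p=(\hat x,\hat z)$ satisfies $d_a(\hat x,x_0)\le\ell r$ and $d_b(\hat z,y)\le r$. Since $r<r'$, it is a local minimizer of $f+D(\cdot,\hat p)$ on $G$. It remains to exclude $\hat z\ne y$.

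Observe that
\begin{equation}\label{ESlope}
b(z)\|q\|\ge1\quad\text{if }z\ne y\text{ and }q\in\widehat\partial d_b(\cdot,y)(z).
\end{equation}
Indeed, for small $t>0$ take a path from $z$ to $y$ of $b$-length less than $d_b(z,y)+t^2$, and let $z_t$ be its point at $b$-length $t$ from $z$. Then $d_b(z_t,y)-d_b(z,y)\le-t+t^2$, while $\|z_t-z\|\le b(z)t+o(t)$ by Lemma~\ref{LemW}(ii). The subgradient inequality now gives \eqref{ESlope}.

Suppose $\hat z\ne y$. By Lemma~\ref{LemW}(ii), the Lipschitz constants of $D(\cdot,\hat p)$ in $x$ and in $z$, on neighborhoods shrinking to $\hat p$, are at most $1/(\ell a(\hat x))+o(1)$ and $\theta/b(\hat z)+o(1)$. The function $f$ is locally Lipschitz and independent of $x$. Hence Lemma~\ref{LemFuzzy} and \eqref{ESlope} give regular normals $(u_k,v_k)$ to $G$, at points tending to $\hat p$, with
\[
\limsup a(\hat x)\|u_k\|\le1/\ell\quad\text{and}\quad\liminf b(\hat z)\|v_k\|\ge1-\theta.
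\]
These points eventually lie in $E$. Thus $1-\theta\le\ell'/\ell$, contrary to the choice of $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
(ii) $\Rightarrow$ (iv). Shrink $V$ so that its diameter is less than $\mu\epsilon$. For $y\ne y'$, use (ii) with $r:=\|y-y'\|/\mu$. This gives (iv) with $\ell=1/\mu$.

(iv) $\Rightarrow$ (iii). Let $\B_{2\gamma}(\oy)\subset V$. If $y\in\B_\gamma(\oy)$ and $\dist(y,F(x))<\gamma$, then $\dist(y,F(x))=\dist(y,F(x)\cap V)$. So (iii) holds on $\B_\gamma(\oy)$ with the same $\ell$.

(iii) $\Rightarrow$ (ii). Let $0<\mu<1/\ell$ and $\epsilon:=\gamma/\mu$. For $x,r$ as in (ii) and $y\in(F(x)+\mu r\B)\cap V$, we get $\dist(x,F^{-1}(y))\le\ell\mu rw(x)<rw(x)$. This proves (ii) and the equality of the three infima.

(iv) $\Rightarrow$ (i). We may take $V$ open and bounded. By Lemma~\ref{LemLocal}, $\nu_F(x,y)\le\ell w(x)$ at all points of the graph with $\|x\|>R$ and $y\in V$. Hence $\kappa_w\le\reg_w$. Such a point $(x_0,y_0)$ exists because $\oy\in J(F)$. By (iv), $\dist(x_0,F^{-1}(\cdot))$ is bounded on $V$, which gives \eqref{ES}.

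So far we have used no assumption on the spaces or on the weight. For the rest of the proof, suppose $\kappa_w<\ell'<\ell$, and choose $R_0,\delta>0$ such that
\begin{equation}\label{ERegion}
\nu_F(x,z)\le\ell'w(x)\quad\text{if }(x,z)\in\gph F,\ \|x\|>R_0,\ z\in\B_\delta(\oy).
\end{equation}
Given $0<\epsilon\le\beta(R_0)$, put $V:=\B_{\delta_1}(\oy)$, where $\delta_1>0$, $5\delta_1\le\delta$ and $4\ell\delta_1<\epsilon$. Consider $(x_0,y_0)\in\gph F$ and $y$ with
\[
\|x_0\|>R_0+1,\qquad y_0,y\in V,\qquad r:=\|y-y_0\|>0.
\]
Let $r<r'\le2r$, and form the set $E$ of Lemma~\ref{LemKey} with $G=\gph F$, $a=w$ and $b\equiv1$. Since $\ell r'<\epsilon\le\beta(R_0)$, Lemma~\ref{LemW}(i) shows that $E$ lies in the region of \eqref{ERegion}. Therefore, provided $E$ is complete,
\begin{equation}\label{ESolve}
\text{there is }x\in F^{-1}(y)\text{ with }d_w(x,x_0)\le\ell r.
\end{equation}

(i) $\Rightarrow$ (iv). Fix $c>c(w)$ and $\theta>0$. We choose $R_0,\delta,\epsilon$ above so that, in addition, $\B_\delta(\oy)\subset F(\B_\rho)$ and the supremum in the definition of $c(w)$, for $R_0$ and $\epsilon$, is at most $c$. We also require $\|x_0\|>\rho/\theta$.

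\subsubsection*{Case 1: $c\ell w(x_0)r\ge\|x_0\|$}
The set $F^{-1}(y)$ meets $\B_\rho$, so
\[
\dist(x_0,F^{-1}(y))\le\|x_0\|+\rho\le(1+\theta)c\ell w(x_0)r.
\]

\subsubsection*{Case 2: $c\ell w(x_0)r<\|x_0\|$}
Choose $r'$ so that $c\ell w(x_0)r'<\|x_0\|$. If $d_w(x,x_0)\le\ell r'$, then
\[
\min\{\|x-x_0\|,\|x_0\|\}\le cw(x_0)d_w(x,x_0)<\|x_0\|,
\]
and hence $\|x-x_0\|\le cw(x_0)d_w(x,x_0)$. Thus $E$ is norm-bounded, and it is complete by Lemma~\ref{LemW}(iii). The point given by \eqref{ESolve} satisfies $\|x-x_0\|\le c\ell w(x_0)r$.

The two cases prove (iv) with the constant $(1+\theta)c\ell$. Letting $\theta\searrow0$, $c\searrow c(w)$ and $\ell\searrow\kappa_w$, we obtain \eqref{EMain}.

Finally, let $w$ be complete, so that \eqref{ESolve} is always available. Apply it with $y=\oy$ to a sequence of points of the graph tending to $(\infty,\oy)$. By Lemma~\ref{LemW}(iv), there is $\overline x\in F^{-1}(\oy)$ with $\|\overline x\|>R_0+1$. Now apply \eqref{ESolve} with $(x_0,y_0)=(\overline x,\oy)$. By Lemma~\ref{LemW}(ii), $F^{-1}(y)$ meets $\B_1(\overline x)$ for all $y$ near $\oy$. This proves \eqref{ES}.
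\end{proof}

By the first part of this proof, $\reg_w(F,\oy)\in[0,\infty]$ is well defined, and is at least $\kappa_w(F,\oy)$, for all Banach spaces and all weights.

\begin{theorem}[range of validity of the criterion]\label{ThmRange}
Let $X,Y$ be Banach spaces and $w$ be a weight on $X$. The following conditions are equivalent:
\begin{enumerate}[{\rm (i)}]
\item For every closed-graph mapping $F\colon X\rightrightarrows Y$ and every $\oy\in J(F)$, one has $\reg_w(F,\oy)<\infty$ if and only if $\kappa_w(F,\oy)<\infty$.
\item The spaces $X$ and $Y$ are Asplund, $w$ is complete, and $c(w)<\infty$.
\end{enumerate}
Moreover, whether or not these conditions hold, there is a closed-graph mapping $F$ with $\oy:=0\in J(F)$ which satisfies \eqref{ES} and
\begin{equation}\label{ESharp}
\kappa_w(F,0)\le1,\qquad\reg_w(F,0)\ge c(w).
\end{equation}
\end{theorem}

\begin{proof}
We first prove the last assertion. Choose $x_k\to\infty$, points $x_k'\ne x_k$, and polygonal paths $\gamma_k$ from $x_k$ to $x_k'$ of $w$-lengths $r_k\to0$, such that
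\[
\frac{\min\{\|x_k-x_k'\|,\|x_k\|\}}{w(x_k)r_k}\to c(w).
\]
Parametrize $\gamma_k$ by $w$-length on $[0,r_k]$ and extend it to $\R$ by constants. It is $1$-Lipschitz for $d_w$. The images $\Gamma_k$ are compact and tend to infinity by Lemma~\ref{LemW}(iv). After passing to a subsequence, we have $0\notin\Gamma_1$ and
\begin{equation}\label{ESep}
\min_{\Gamma_{k+1}}\|\cdot\|\ge(k+1)\max_{\Gamma_k}\|\cdot\|\quad\text{for all }k\ge1.
\end{equation}
Define $F$ by
\[
F^{-1}(y):=\{\gamma_k(\langle e^*,y\rangle)\mid k\ge1\}.
\]
Its graph is a locally finite union of closed sets and contains the points $(x_k,0)$. The branch $\gamma_1$ gives \eqref{ES}. Lemmas~\ref{LemLocal} and~\ref{LemW}(ii) give $\nu_F(x,y)\le w(x)$ on the graph. By \eqref{ESep}, $\dist(x_k,\Gamma_j)\ge(1-1/k)\|x_k\|$ for $j\ne k$. Hence
\[
\dist(x_k,F^{-1}(r_ke))\ge(1-1/k)\min\{\|x_k-x_k'\|,\|x_k\|\}.
\]
Testing Theorem~\ref{ThmMain}(iv) with $x=x_k$, $y'=0$ and $y=r_ke$ proves \eqref{ESharp}.

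(ii) $\Rightarrow$ (i). This is contained in Theorem~\ref{ThmMain}.

(i) $\Rightarrow$ (ii). By \eqref{ESharp}, $c(w)<\infty$. In each of the two cases below we construct a closed-graph mapping with $0\in J(F)$ and $\kappa_w(F,0)\le1$, but $0\notin\inte F(X)$. Since $\reg_w<\infty$ implies \eqref{ES}, this contradicts (i).

\subsubsection*{Case 1: $w$ is not complete}
Take a divergent Cauchy sequence $x_k$. By Lemma~\ref{LemW}(iii), $x_k\to\infty$, and we may assume $0<d_w(x_k,x_{k+1})<2^{-k}$. Join $x_k$ to $x_{k+1}$ by a polygonal path of $w$-length less than $2^{-k}$. Parametrize the concatenation by the remaining $w$-length, and extend it by the constant $x_1$. We obtain $\gamma\colon(0,\infty)\to X$, which is $1$-Lipschitz for $d_w$, and $\gamma(t)\to\infty$ as $t\searrow0$ by Lemma~\ref{LemW}(iv). Put $F^{-1}(y):=\{\gamma(\langle e^*,y\rangle)\}$ if $\langle e^*,y\rangle>0$, and $F^{-1}(y):=\emptyset$ otherwise. The graph is closed, and $\nu_F\le w$ as above.

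\subsubsection*{Case 2: one of the spaces is not Asplund}
We adapt an idea from \cite{FM}. Let $|\cdot|$ be a norm as in Lemma~\ref{LemRough}. A continuous convex function is Fr\'echet differentiable wherever it has a Fr\'echet supergradient. Hence $-|\cdot|$ has no regular subgradients, and neither has $\exp(-|\cdot|)$. As both functions are Lipschitz, their epigraphs have no nonzero regular normals.

If $X$ is not Asplund, take $|\cdot|$ on $X$ and put $F(x):=\{y\mid\langle e^*,y\rangle\ge\exp(-|x|)\}$. If $Y$ is not Asplund, neither is $Y_0:=\ker e^*$; take $|\cdot|$ on $Y_0$ and put $F(x):=\{z+te\mid z\in Y_0,\ t\ge-|z|\}$. Up to an isomorphism, each graph is the product of one of these epigraphs with a Banach space. So $\kappa_w(F,0)=0$, while $0\in J(F)\setminus\inte F(X)$.
\end{proof}

In particular, in Asplund spaces the formula $\reg_w=\kappa_w$ holds for all mappings if and only if $w$ is complete and $c(w)=1$. By Example~\ref{ExW}, neither of the two conditions on $w$ in Theorem~\ref{ThmRange}(ii) implies the other.

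\begin{example}\label{ExQuartic}
Let $f(x):=x_1x_3(2-x_1x_2)$ on $\R^3$, so that $\nu_f=1/\|\nabla f\|$. For any $\oy\in\R$ and $p_t:=(1/t,t,\oy t)$ with $t>0$, we have
\[
f(p_t)=\oy,\qquad\nabla f(p_t)=(0,-\oy/t,1/t).
\]
Thus $J(f)=\R$, and $\kappa_w(f,\oy)=\infty$ for every $\oy$ whenever $w(x)=o(\|x\|)$. In particular, the conditions of \cite[Theorem~4.1]{KPTT} hold at no value. On the other hand, $x_3\,\partial f/\partial x_3=f$ gives $\|x\|\,\|\nabla f(x)\|\ge|f(x)|$. By Theorem~\ref{ThmMain}, $\reg_{w_1}(f,\oy)\le1/|\oy|$ for all $\oy\ne0$.
\end{example}

We turn to Mordukhovich's criterion. Let $\lip_w(F,\oy)$ be the infimum of the numbers $\ell>0$ for which there are $R,\epsilon>0$ and a neighborhood $V$ of $\oy$ such that
\begin{equation}\label{ELip}
\dist(y,F(x'))\le\ell\,\frac{\|x-x'\|}{w(x)}\quad\text{if }\|x\|>R,\ y\in F(x)\cap V,\ \|x-x'\|<\epsilon w(x).
\end{equation}

\begin{theorem}\label{ThmMord}
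Let $X,Y$ be Asplund spaces and $w$ be a weight on $X$.
\begin{enumerate}[{\rm (i)}]
\item If $c^*(w)<\infty$, then for every closed-graph mapping $F\colon X\rightrightarrows Y$ and $\oy\in J(F)$,
\[
\lambda_w(F,\oy)\le\lip_w(F,\oy)\le c^*(w)\,\lambda_w(F,\oy).
\]
\item There is a continuous mapping $F\colon X\to Y$ with $0\in J(F)$, $\lambda_w(F,0)\le1$ and $\lip_w(F,0)\ge c^*(w)$.
\end{enumerate}
Thus $\lambda_w<\infty$ characterizes \eqref{ELip} for all mappings if and only if $c^*(w)<\infty$.
\end{theorem}

\begin{proof}
Suppose first that $w(x_k)/\|x_k\|\to\infty$ for some $x_k\to\infty$. Taking $x=x_k$ and $x'=0$, we get $c^*(w)=\infty$ by Lemma~\ref{LemW}(i). The same points show that $F(x):=\max\{1-\|x\|,0\}e$ has $\lip_w(F,0)=\infty$, although $\lambda_w(F,0)=0$. So we may assume $w\le Kw_1$ for some $K$. By Proposition~\ref{PropW}(i), $d_w$-bounded sets are then norm-bounded, and so $w$ is complete.

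(i) The first inequality follows from Lemma~\ref{LemLocal} applied to $F^{-1}$. For the second, let $\lambda_w<\ell'<\ell$ and $c>c^*(w)$. Choose $R_0,\delta,\epsilon>0$ with $3c\epsilon\le\beta(R_0)$ and $4\ell c\epsilon\le\delta$ such that
\begin{align*}
w(x)\nu_{F^{-1}}(y,x)&\le\ell'&&\text{if }\|x\|>R_0,\ y\in F(x)\cap\B_\delta(\oy),\\
d_w(x,x')&\le c\|x-x'\|/w(x)&&\text{if }\|x\|>R_0,\ \|x-x'\|<\epsilon w(x).
\end{align*}
Let $\|x\|>R_0+1$, $y\in F(x)\cap\B_{\delta/2}(\oy)$ and $0<\|x-x'\|<\epsilon w(x)$. Put $r:=d_w(x,x')<c\epsilon$. We apply Lemma~\ref{LemKey} to $\gph F^{-1}$, with the weights $1$ on $Y$ and $w$ on $X$, the initial point $(y,x)$, the target $x'$, and $r':=2r$. Every $(y'',x'')\in E$ has $\|y''-\oy\|\le\delta$ and $d_w(x'',x)\le3r<\beta(R_0)$, whence $\|x''\|>R_0$. So the hypotheses of the lemma hold, and
\[
\dist(y,F(x'))\le\ell r\le\ell c\|x-x'\|/w(x).
\]

(ii) Choose $x_k\to\infty$ and $x_k'\ne x_k$ such that $\epsilon_k:=\|x_k-x_k'\|/w(x_k)\to0$ and $r_k/\epsilon_k\to c^*(w)$, where $r_k:=d_w(x_k,x_k')$. Whenever $r_k>\sqrt{\epsilon_k}$, replace $x_k'$ by a point of the segment $[x_k,x_k']$ at $d_w$-distance $\sqrt{\epsilon_k}$ from $x_k$. For the new points we have $\epsilon_k\to0$, $r_k\to0$ and $\liminf r_k/\epsilon_k\ge c^*(w)$. The closed $d_w$-balls with centers $x_k$ and radii $r_k$ are norm-bounded and tend to infinity, so we may assume that they are disjoint. The mapping
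\[
F(x):=\sup_k\max\{r_k-d_w(x,x_k),0\}\,e
\]
is $1$-Lipschitz for $d_w$, with $F(x_k)=r_ke$ and $F(x_k')=0$. Hence $\lip_w(F,0)\ge c^*(w)$, while $\lambda_w(F,0)\le1$ by Lemma~\ref{LemLocal}.
\end{proof}

\begin{remark}
Let $w\equiv1$ and let the spaces be Euclidean. By Proposition~\ref{PropD} and Theorem~\ref{ThmMord}, $\lip_w(F,\oy)=\|D^*F(\infty,\oy)\|$. If $V$ in \eqref{ELip} is open and has diameter less than $\ell\epsilon$, then $F^{-1}(V)\setminus\B_R$ is open, and $F(x)\cap V\subset F(x')+\ell\|x-x'\|\B$ for all $x,x'$ in this set. So \eqref{ELip} contains both conclusions of \cite[Theorem~4.5(ii)]{KPTT}.
\end{remark}

\section{Semialgebraic mappings at infinity}\label{S5}

In this section $F\colon\R^n\rightrightarrows\R^m$ has a closed semialgebraic graph $G$, and all norms are Euclidean unless indicated. For $\alpha\le1$, Theorem~\ref{ThmMain} gives $\reg_{w_\alpha}=\kappa_{w_\alpha}$. We use the standard theorems on semialgebraic choice, monotonicity, cell decomposition, dimension and critical values \cite{BCR,vdD}.

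\subsection{Solutions of prescribed norm}
Let $\Sp_t:=\{x\in\R^n\mid\|x\|=t\}$. For smooth semialgebraic mappings, Malgrange's condition makes the fibers transversal to large spheres \cite{DRT}. For polynomial functions, it makes the directions at infinity of the fibers vary in a Lipschitz way \cite{DP}. The next theorem is a set-valued counterpart, with no loss in the modulus. For $\alpha=0$ it strengthens \cite[Theorem~4.1(iv)]{KPTT}. The function $\sin x$ at $\oy=0$ shows that it fails for general closed graphs.

\begin{theorem}\label{ThmSphere}
Let $\alpha\le1$, $\oy\in J(F)$ and $\kappa_{w_\alpha}(F,\oy)<\ell$. Then there are $R>0$ and a neighborhood $V$ of $\oy$ such that, for all $t>R$ and $y,y'\in V$,
\[
F^{-1}(y')\cap\Sp_t\subset\big(F^{-1}(y)\cap\Sp_t\big)+\ell(1+t)^\alpha\|y-y'\|\B.
\]
\end{theorem}

\begin{proof}
Choose $\kappa_{w_\alpha}<\ell_1<\ell'<\ell$ and $\eta\in(0,1)$ with $\ell_1\le\ell'\sqrt{1-\eta^2}$. We claim that, for some $R,\delta>0$, every $(u,v)\in\hN_G(x,y)$ with $\|x\|>R$ and $\|y-\oy\|<\delta$ satisfies
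\begin{equation}\label{ERad}
\|v\|\le\ell_1w_\alpha(x)\|u\|\quad\text{and}\quad|\langle u,x\rangle|\le\eta\|u\|\,\|x\|.
\end{equation}
The first inequality follows from the definition of $\kappa_{w_\alpha}$. If the second fails for all $R,\delta$, then semialgebraic choice and monotonicity give a semialgebraic $C^1$ curve $(x(t),y(t))\to(\infty,\oy)$ in $G$ with $\|x(t)\|=t$, and regular normals $(u(t),v(t))$ along it with
\[
\|u\|=1,\qquad\|v\|\le\ell_1(1+t),\qquad|\langle u,x/t\rangle|>\eta.
\]
A bounded semialgebraic function $g$ satisfies $tg'(t)\to0$ as $t\to\infty$, since $g'$ is integrable near infinity and $tg'(t)$ has a limit. Hence $ty'\to0$ and $x'-x/t=t(x/t)'\to0$. The normal $(u,v)$ is orthogonal to $(x',y')$, so $\langle u,x/t\rangle=-\langle v,y'\rangle+o(1)\to0$. This contradiction proves the claim.

The inequalities \eqref{ERad} pass to the limiting normal cone $N_G(x,y)$ on the same open region. In particular, this cone meets the line $\R(x,0)$ only at the origin. Let $t>R$ and $G_t:=G\cap(\Sp_t\times\R^m)$. The intersection rule \cite[Theorem~6.42]{RW} now gives $\hN_{G_t}(x,y)\subset N_G(x,y)+\R(x,0)$ for $\|y-\oy\|<\delta$. For $(u,v)\in N_G(x,y)$ and $\lambda\in\R$, \eqref{ERad} yields $\|u+\lambda x\|\ge\sqrt{1-\eta^2}\|u\|$, and so $\|v\|\le\ell'(1+t)^\alpha\|u+\lambda x\|$. Lemma~\ref{LemKey}, applied to $G_t$ with $a\equiv(1+t)^\alpha$, $b\equiv1$ and $r'=2r$, gives the result for $V:=\B_{\delta/6}(\oy)$.
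\end{proof}

\subsection{Integrability of the modulus}
Let $L(y):=\reg_{w_1}(F,y)$ for $y\in J(F)$, and $L(y):=0$ otherwise. This is a semialgebraic function with values in $[0,\infty]$. It is finite almost everywhere by Ioffe's extension \cite{IoffeSard} of the Sard theorem of \cite{KOS}. We shall bound its integral.

A set has \emph{complexity $(s,d)$}, where $s,d\ge1$, if membership in it is determined by the signs of $s$ polynomials of degree at most $d$.

\begin{theorem}\label{ThmInt}
Let $n\ge2$ and let $C\subset\R^m$ be a translate of $[0,r]^m$. If $G$ has complexity $(s,d)$, then
\[
\int_CL(y)\,dy\le12\,m\,n^{5/2}(16sd)^{n-1}r^{m-1}.
\]
For all $s\ge3n$ and $d\ge2$, there is a closed graph of complexity $(s,d)$ for which the integral is at least $\sqrt{2/n}\,\big(sd/(12n)\big)^{n-1}r^{m-1}$.
\end{theorem}

By Example~\ref{ExQuartic}, no weight $w=o(\|x\|)$ has this property. The passage to infinity is also essential: for the graph $\{x_1y=1\}$, the supremum of $\nu_F(x,y)/w_1(x)$ over the whole fiber equals $1/(|y|+y^2)$, which is not integrable near $0$.

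We reduce the theorem to bounded families with one parameter. For these, integrability without an explicit bound is due to Daniilidis and Drusvyatskiy \cite{DD}. The idea of following a curve of extremal points and counting its intersections with hyperplanes comes from D'Acunto and Kurdyka \cite{DK}. Slicing by coordinate lines is used in \cite{IoffeSard}, and perturbation to general position is a standard device in real algebraic geometry.

\begin{lemma}\label{LemFatou}
Let $g\colon\R^m\times(0,1)\to[0,\infty]$ be semialgebraic, and put
\[
g^*(y):=\limsup_{y'\to y,\ \epsilon\searrow0}g(y',\epsilon).
\]
Then $\int_Ag^*\le\liminf_{\epsilon\searrow0}\int_Ag(\cdot,\epsilon)$ for every measurable set $A\subset\R^m$.
\end{lemma}

\begin{proof}
By Fatou's lemma, it suffices to show that $g$ has a limit at $(y,0)$ for almost every $y$. Composing with a semialgebraic homeomorphism, we may assume $0\le g\le1$. Take a cell decomposition of $\R^m\times(0,1)$ with $g$ continuous on each cell. Over an open cell $U\subset\R^m$, the lowest cell is $\{y\in U,\ 0<\epsilon<\epsilon_0(y)\}$, where $\epsilon_0$ is continuous and positive. So for $y\in U$ the cluster values of $g$ at $(y,0)$ form an interval. This interval lies in the fiber over $(y,0)$ of the frontier of $\gph g$, and the frontier has dimension at most $m$. Hence the interval is a point for almost every $y$.
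\end{proof}

In the next two lemmas, $k\ge1$ and $\rho>0$ are fixed, and $(z,y)\in\R^k\times\R$. For $(u,v)\in\R^k\times\R$ put $\sigma(u,v):=|v|/\|u\|$, with $\sigma(0,0):=0$ and $\sigma(0,v):=\infty$ for $v\ne0$. This function is lower semi-continuous. For a polynomial $Q$ and a set $S\subset\R^k\times\R$, let
\begin{align*}
\tau_Q(y)&:=\sup\{\sigma(\nabla Q(z,y))\mid Q(z,y)=0,\ \|z\|<\rho\},\\
\tau_S(y)&:=\sup\{\sigma(\xi)\mid(z,y)\in S,\ \|z\|<\rho,\ \xi\in\hN_S(z,y)\}.
\end{align*}

\begin{lemma}\label{LemHyp}
If $D\ge1$, $\deg Q\le D$ and $0$ is a regular value of $Q$, then $\int_\R\tau_Q\le3k\rho(8D)^k$.
\end{lemma}

\begin{proof}
Put
\[
\Delta:=(2\rho^2-\|z\|^2)\,\partial_yQ\,\|\nabla_zQ\|^2,\qquad h:=(2\rho^2-\|z\|^2)\frac{(\partial_yQ)^2}{\|\nabla_zQ\|^2},
\]
and $U:=\{Q=0,\ \|z\|^2<2\rho^2,\ \Delta\ne0\}$. For $a\in\R^k$ let
\[
\Gamma_a:=\{(z,y)\in U\mid a+\nabla_z\log h\in\R\nabla_zQ\}.
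\]
The set $\{(z,y,a)\mid(z,y)\in\Gamma_a\}$ is a semialgebraic image of $U\times\R$, so its dimension is at most $k+1$. Hence $\dim\Gamma_a\le1$ for almost every $a$. Fix such an $a$ with $\exp(3\rho\|a\|)\le2$.

By Sard's theorem, for all but finitely many $y$ the gradient $\nabla_zQ$ does not vanish on $\{Q(\cdot,y)=0\}$. Take such a $y$ with $\tau_Q(y)>0$. The function $h\exp\langle a,z\rangle$ has a positive maximum on $\{z\mid Q(z,y)=0,\ \|z\|^2\le2\rho^2\}$, say at $z^*$. By the multiplier rule, $(z^*,y)\in\Gamma_a$. For every zero $z$ of $Q(\cdot,y)$ with $\|z\|<\rho$,
\[
\rho^2\sigma(\nabla Q(z,y))^2\le h(z,y)\le2h(z^*,y)\le4\rho^2\sigma(\nabla Q(z^*,y))^2.
\]
So $\tau_Q(y)\le2\sigma(\nabla Q(z^*,y))$.

Apart from finitely many levels $y$, the set $\Gamma_a$ is a finite disjoint union of graphs of $C^1$ mappings $y\mapsto z^j(y)$ on open intervals. Differentiating $Q(z^j(y),y)=0$ gives $\sigma(\nabla Q)\le\|(z^j)'\|$ along them. By the change of variables formula,
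\begin{equation}\label{ECount}
\int_\R\tau_Q\le2\sum_{i=1}^k\sum_j\int|(z_i^j)'|\le2\sum_{i=1}^k\int_{-\sqrt2\rho}^{\sqrt2\rho}\#\big(\Gamma_a\cap\{z_i=t\}\big)\,dt.
\end{equation}

The entries of $\Delta(a+\nabla_z\log h)$ are polynomials of degree at most $3D-1$. Let $W$ be the common zero set of $Q$ and the $2\times2$ minors formed from this vector and $\nabla_zQ$. These equations have degree at most $4D$, and $\Gamma_a$ is open in $W$. For all but finitely many $t$, the set $\Gamma_a\cap\{z_i=t\}$ is finite, so its points are isolated in $W\cap\{z_i=t\}$. By Milnor's theorem \cite{Milnor}, a subset of $\R^k$ defined by equations of degree at most $4D$ has at most $4D(8D-1)^{k-1}\le(8D)^k/2$ connected components. Thus the right-hand side of \eqref{ECount} is at most $2\sqrt2\,k\rho(8D)^k$.
\end{proof}

\begin{lemma}\label{LemSet}
If $S\subset\R^k\times\R$ has complexity $(s,d)$, then $\int_\R\tau_S\le6k\rho(16sd)^k$.
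\end{lemma}

\begin{proof}
Let $P_1,\dots,P_s$ describe $S$. By Sard's theorem, there is a nonzero polynomial $\pi$ on $\R^s$ with the following property: if $\pi(b)\ne0$, then $(\pm b_i)_{i\in I}$ is a regular value of $(P_i)_{i\in I}$ for every nonempty $I$ and all signs. Fix $b\in(0,1)^s$ with $\pi(b)\ne0$, and let $\mathcal H_\epsilon$ be the family of the $2s$ polynomials $P_i\pm\epsilon b_i$. For small $\epsilon>0$ we have $\pi(\epsilon b)\ne0$, so the members of $\mathcal H_\epsilon$ vanishing at a point $q$ have linearly independent gradients at $q$. Let $T_\epsilon(q)$ be the span of these gradients, and put
\[
g(y,\epsilon):=\sup\{\sigma(\xi)\mid\|z\|<\rho,\ \xi\in T_\epsilon(z,y)\}.
\]

We first show that $\tau_S\le g^*$. Let $p=(z,y)\in S$, $\|z\|<\rho$, $\xi\in\hN_S(p)$ and $\sigma(\xi)>\mu\ge0$. Choose $\eta>0$ with $\sigma>\mu$ on $\B_\eta(\xi)$. Put $I:=\{i\mid P_i(p)=0\}$. Near $p$, the set $Z:=\{P_i=0,\ i\in I\}$ is contained in $S$. So there is a closed ball $B\subset\{\|z\|<\rho\}$ centered at $p$ such that
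\[
\psi(q):=\langle\xi,q-p\rangle-\eta\|q-p\|<0\quad\text{for }q\in(Z\cap B)\setminus\{p\}.
\]
Let $q_\epsilon$ maximize $\psi$ on $B\cap\{|P_i|\le\epsilon b_i,\ i\in I\}$. Since $\psi(q_\epsilon)\ge\psi(p)=0$, we have $q_\epsilon\to p$ as $\epsilon\searrow0$. For small $\epsilon$, the multiplier rule for a Lipschitz objective shows that $T_\epsilon(q_\epsilon)$ meets $\B_\eta(\xi)$. Hence $g^*(y)\ge\mu$, as required.

Next fix a small $\epsilon$. Let $Q$ be the product of the members of $\mathcal H_\epsilon$, and put $f(y,\delta):=\tau_{Q-\delta}(y)+\tau_{Q+\delta}(y)$. We show that $g(\cdot,\epsilon)\le f^*$. Let $H_1,\dots,H_l$ be the members vanishing at $q=(z,y)$, where $\|z\|<\rho$, and let $\xi=\sum_j\lambda_j\nabla H_j(q)$ satisfy $\sigma(\xi)>\mu\ge0$. By lower semi-continuity we may assume that all $\lambda_j\ne0$. As $(H_1,\dots,H_l)$ is a submersion at $q$, there are points $q_\theta\to q$, as $\theta\searrow0$, with $H_j(q_\theta)=\theta/\lambda_j$. Then $Q(q_\theta)\ne0$ for small $\theta$, $Q(q_\theta)\to0$, and
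\[
\theta\,\frac{\nabla Q(q_\theta)}{Q(q_\theta)}=\theta\sum_{H\in\mathcal H_\epsilon}\frac{\nabla H(q_\theta)}{H(q_\theta)}\to\xi.
\]
Thus $\sigma(\nabla Q(q_\theta))>\mu$ for small $\theta$, and $f^*(y)\ge\mu$.

For small $\delta>0$, the numbers $\pm\delta$ are regular values of $Q$, whose degree is at most $2sd$. Lemma~\ref{LemHyp} gives $\int_\R f(\cdot,\delta)\le6k\rho(16sd)^k$. It remains to apply Lemma~\ref{LemFatou}, first to $f$ and then to $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmInt}]
Let $k:=n-1$ and $\rho:=\sqrt n$. For $t>0$ put
\[
M(y,t):=\sup\{\nu_F(x,y)/t\mid(x,y)\in G,\ \max_i|x_i|=t\}.
\]
Since $\reg_{w_1}=\kappa_{w_1}$, we have $L(y)\le\limsup_{y'\to y,\,t\to\infty}M(y',t)$. By Lemma~\ref{LemFatou}, it suffices to bound $\int_CM(\cdot,t)$ for each fixed $t$.

Fix $i\le n$, $j\le m$, a sign, and the coordinates of $y$ other than $y_j$. Take the corresponding slice of $G\cap\{x_i=\pm t\}$, with coordinates $z:=(x_l/t)_{l\ne i}$ and $y_j$. It is a set $S\subset\R^k\times\R$ of complexity $(s,d)$. If $(x,y)$ lies in the slice, $\max_l|x_l|=t$ and $(u,v)\in\hN_G(x,y)$, then $\|z\|<\rho$ and $((tu_l)_{l\ne i},v_j)\in\hN_S(z,y_j)$. Hence $|v_j|\le t\,\tau_S(y_j)\|u\|$ whenever $\tau_S(y_j)$ is finite. As $\|v\|\le\sum_j|v_j|$, the number $M(y,t)$ is at most the sum of the $2nm$ numbers $\tau_S(y_j)$ obtained in this way. Lemma~\ref{LemSet} and Fubini's theorem give
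\[
\int_CM(y,t)\,dy\le2nm\cdot6(n-1)\sqrt n\,(16sd)^{n-1}r^{m-1},
\]
which proves the upper bound.

For the lower bound, a translation and a dilation of $y$ reduce us to $C=[-1,1]^m$. Put $p:=\lfloor s/(3n)\rfloor$ and $N:=p(d-1)\ge sd/(12n)$. Divide $[-1,1]$ into $p$ equal intervals. On each of them let $\varphi$ be the affinely reparametrized Chebyshev polynomial of degree $d-1$, with signs chosen to make $\varphi$ continuous. Then $[-1,1]$ splits into $N$ intervals, each mapped by $\varphi$ monotonically onto $[-1,1]$. So the $i$th iterate $\varphi_i$ has total variation $2N^i$. Define the closed set
\[
G:=\big\{(x,y)\mid|y_1|\le1,\ x=t\big(\varphi_1(y_1),\dots,\varphi_k(y_1),1\big),\ t\ge0\big\}.
\]
Its part with $x_n>0$ is given by the $k$ equations $x_1=x_n\varphi(y_1)$ and $x_{i+1}=x_n\varphi(x_i/x_n)$, $1\le i<k$. Each of them is described by $p+1$ affine functions and $p$ polynomials of degree at most $d$. Together with $x_n$ and $\|x\|^2$, this makes $k(2p+1)+2\le s$ polynomials.

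For $t>0$ and all but finitely many $y_1\in(-1,1)$, the set $G$ is a smooth manifold near the corresponding point. With $e_i$ denoting the coordinate vectors, it has there the normal vector
\[
(u,v)=\big(e_k-\varphi_k(y_1)e_n,\ -t\varphi_k'(y_1)e_1\big).
\]
Since $\|u\|\le\sqrt2$ and $\|x\|\le t\sqrt n$, we obtain $L(y)\ge|\varphi_k'(y_1)|/\sqrt{2n}$. Therefore $\int_CL\ge2^{m-1}\cdot2N^{n-1}/\sqrt{2n}$, which gives the stated bound.
\end{proof}

\end{document}
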